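\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\ind}{ind}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{The cost of factoring a black-box permutation into involutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two rounds of disjoint swaps suffice to carry out any permutation $\pi$ of $N$ array positions.
We ask whether, given more rounds, the swaps can be found cheaply when each position must work out its partner on its own, and knows $\pi$ only by evaluating $\pi$ and $\pi^{-1}$.
In the worst case they cannot: however many rounds there are, their bounds on the number of evaluations per position sum to more than $(N-2)/4$.
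On average over $\pi$, the least total number of evaluations is $\Theta(N^2)$ for two rounds and $\Theta(N\log N)$ for every fixed larger number of rounds.

An obstruction remains when the programs may depend on $\pi$.
For $N=2^n$ and almost every $\pi$, the permutations that can be computed and inverted by circuits of size $c\sqrt N$ with gates for $\pi^{\pm1}$ carry an additive integer index, equal to 1 on $\pi$ and to 0 on involutions.
Hence, relative to a random permutation oracle, the Efficient Permutation Decomposition Problem of Shmueli and Zhandry has a negative answer.
The size bound is tight up to a factor polynomial in $n$.
\end{abstract}

\noindent
\textbf{keywords: }{Permutation, involution, in-place algorithm, query complexity, reversible circuit.}

\section{Introduction}

A round of disjoint swaps is a particularly simple way to move data in place.
Each position computes its partner, the two exchange contents, and nothing needs to be remembered.
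Yang, Ellis, Mamakani and Ruskey \cite{YEMR} observed that two such rounds realise any permutation.
They found the partners for the perfect shuffle by digit reversal and by modular inversion, and asked for other classes of permutations whose two involutions are easy to compute.

The general construction in \cite{YEMR} reflects each cycle, and so requires knowledge of the cycles.
With more rounds there are many more factorizations, and they need not respect the cycles at all.
This suggests the following question.
\emph{If a permutation and its inverse are easy to evaluate, is it a product of a few involutions that are easy to evaluate?}
Given a spare array with positions $0',\ldots,(N-1)'$, whose contents may be disturbed, the answer is yes: swap $x$ with $\pi(x)'$, and then $y'$ with $y$.
Our subject is what happens without it.

Related questions arise elsewhere.
Fich, Munro and Poblete \cite{FMP} permute in place in time $O(N\log N)$, but with a sequential cycle leader algorithm.
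A reversible circuit built from Toffoli gates is a product of involutions.
Bennett's method \cite{Bennett} turns circuits for $\pi$ and $\pi^{-1}$ into such a circuit, using extra wires that start at zero.
Eppstein \cite{Eppstein} notes that parity is an obstacle to doing without those wires, and expects that it is not the only one.
Finally, for use in program obfuscation, Shmueli and Zhandry \cite[Question 8]{SZ} ask whether every permutation with small circuits in both directions is a product of transpositions, possibly exponentially many, whose partial products also have small circuits in both directions.
They note that this holds for involutions.
We know of no earlier lower bound for their problem or for ours.

We first prove a linear lower bound for the worst case, valid for any number of rounds (Section 2).
It implies that, in the black-box setting, a classical reversible circuit with no initialised wires needs $2^{n-1}$ oracle gates to apply a permutation of $n$-bit strings, where Bennett's method needs two.
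We then turn to the average over $\pi$ (Section 3).
Two rounds cost $\Theta(N^2)$ evaluations in all, three rounds cost $O(N\log N)$, and $r$ rounds cost $\Omega(N\log N/\log(r+1))$.
Last, we allow the programs to depend on $\pi$, and answer the question of \cite{SZ} relative to a random permutation oracle (Section 4).

Costs are measured as follows.
Let $V=\{0,1,\ldots,N-1\}$, with $N\ge2$.
We regard $\pi$ as a perfect matching between two copies of $V$, in which the \emph{edge} $(a,\pi(a))$ has \emph{tail} $a$ and \emph{head} $\pi(a)$.
A \emph{probe} names a tail or a head and \emph{reveals} the edge at that end.
A \emph{procedure} is a deterministic decision tree of probes; all other computation is free.
A \emph{program} $P$ on a set $X$ has, for each $x\in X$, a procedure $P[x]$ with output in $X$.
Thus for each $\pi$ it computes a map from $X$ to $X$.
An \emph{$r$-round scheme} is a sequence of programs $P_1,\ldots,P_r$ on $V$ that, for every $\pi$, compute involutions $\sigma_1,\ldots,\sigma_r$ with $\pi=\sigma_r\cdots\sigma_1$.
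The procedures share no memory and do not see the contents of the array, so our lower bounds are not claims about sequential algorithms such as those of \cite{FMP}.
Random permutations are always uniform.

\section{The worst case}

An involution looks the same from both ends of a swap, whereas $\pi$ is evaluated at a tail and inverted at a head.
We turn this difference into a number.
If a probe names a tail and reveals a new edge, at a time when $j$ edges have been revealed, give it the \emph{weight} $1/(N-j)$.
All other probes have weight 0.
Let $\mu(T)$ be the expected total weight of the probes made by the procedure $T$ on a random permutation.

The next lemma says that $\mu$ does not depend on how a set of edges is discovered.
Some bound on the size of the set is needed, since all of $\pi$ can be read from the tails alone or from the heads alone.
Signed weights on partial matchings, which drive the proof, are familiar from lower bounds for the pigeonhole principle; see \cite{BR}.

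\begin{lemma}
\label{lem:mu}
Suppose that, on every permutation, the procedures $T$ and $T'$ reveal the same set of edges, and that this set has size at most $N/2$.
Then $\mu(T)=\mu(T')$.
\end{lemma}

\begin{proof}
We may assume that neither tree probes an end of an edge that it has already revealed.
Write $(N)_j=N(N-1)\cdots(N-j+1)$.
A node at depth $j$ corresponds to a matching $\rho$ with $j$ pairs, and is reached with probability $1/(N)_j$.

A \emph{state} is a pair $(\rho,A)$, where $\rho$ is a matching and $A$ is a set of tails not covered by $\rho$.
Two states are \emph{compatible} if their componentwise union is a state.
Identify each node with its state $(\rho,\emptyset)$.
To each node that probes a tail $a$, attach one more child, a \emph{dead leaf} with state $(\rho,\{a\})$.
For $|\rho|=j$ put
\[
w(\rho,A)=\frac{1}{(N)_{j+1}}\ \text{ if } |A|=1,
\qquad
w(\rho,A)=\frac{-1}{(N)_{j+2}}\ \text{ if } |A|=2.
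\]
Then $\mu(T)$ is the sum of $w(\lambda)$ over the dead leaves $\lambda$ of $T$.

Fix such a $\lambda$, and an internal node $\nu$ of $T'$ compatible with it.
Write $\lambda\cup\nu=(\rho,\{a\})$, and note that $j=|\rho|\le N-2$.
We claim that $w(\lambda\cup\nu)$ is the sum of $w(\lambda\cup\nu')$ over the children $\nu'$ of $\nu$ that are compatible with $\lambda$.
\begin{itemize}
\item If $\nu$ probes the tail $a$ or an end covered by $\rho$, then exactly one child is compatible, and the union is unchanged.
\item If $\nu$ probes any other head, then $N-j-1$ children are compatible, and each contributes $1/(N)_{j+2}$.
\item If $\nu$ probes any other tail, then $N-j$ ordinary children contribute $1/(N)_{j+2}$ each, and the dead child contributes $-1/(N)_{j+2}$.
\end{itemize}
In every case the sum is $1/(N)_{j+1}$, as claimed.
Descending from the root of $T'$, we find that $w(\lambda)$ is the sum of $w(\lambda\cup\lambda')$ over the leaves $\lambda'$ of $T'$ compatible with $\lambda$.

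All of those leaves are dead.
Otherwise, extend the matching of $\lambda\cup\lambda'$ to a permutation.
On it $T$ reveals an edge with tail $a$, while $T'$ stops at $\lambda'$ without doing so, contrary to the hypothesis.
Hence $\mu(T)$ is the sum of $w(\lambda\cup\lambda')$ over all compatible pairs of dead leaves, an expression that is symmetric in $T$ and $T'$.
\end{proof}

In the theorem we allow several arrays, indexed by a finite non-empty set $W$, to be permuted together.
We also allow a finite set $Z$ of spare cells, whose contents may end up in any order.
Let $X$ be the disjoint union of $V\times W$ and $Z$.
Suppose that the programs $P_1,\ldots,P_r$ on $X$ compute, for every $\pi$, involutions such that
\[
\sigma_r\cdots\sigma_1(v,w)=(\pi(v),w)\qquad\text{for all }(v,w)\in V\times W.
\]
A \emph{track} is a sequence $x_0,\ldots,x_r$ with $x_i=\sigma_i(x_{i-1})$.
Its \emph{support} consists of the edges revealed by $P_i[x_{i-1}]$ and $P_i[x_i]$ for $1\le i\le r$, together with $(v,\pi(v))$ if $x_0=(v,w)$.

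\begin{theorem}
\label{thm:worst}
For some $\pi$, some track has a support of size greater than
\[
\frac{N}{2+|Z|/|W|}.
\]
In particular, if round $i$ of an $r$-round scheme always makes at most $q_i$ probes per position, then $q_1+\cdots+q_r>(N-2)/4$.
\end{theorem}

\begin{proof}
Let $d$ be the largest size of a support. We may assume that $d\le N/2$.
An \emph{explorer} for $(i,x)$ is a procedure that, on every $\pi$, reveals exactly the support of the track with $x_i=x$.
Explorers exist because the rounds are involutions, so that a track can be followed in both directions.
By Lemma \ref{lem:mu}, all explorers for $(i,x)$ have the same value of $\mu$.
Call it $\mu_i(x)$, and let $\Phi_i=\sum_{x\in X}\mu_i(x)$.

We first show that $\Phi_{i-1}=\Phi_i$.
Let $C(x,y)$ be a fixed routine that explores the track with $x_{i-1}=x$ and $x_i=y$.
For both $(i-1,x)$ and $(i,x)$, begin by running $P_i[x]$, with output $y$, and then $P_i[y]$.
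Continue with $C(x,y)$ in the first case and with $C(y,x)$ in the second.
Now fix $\pi$ and sum the weights over $x$.
The beginnings contribute equally to the two sums.
The weight of a continuation depends only on its arguments and on the set of edges already revealed, and that set is the same for $x$ as for $\sigma_i(x)$.
So the substitution $x\mapsto\sigma_i(x)$ matches the continuations in one sum with those in the other.
Averaging over $\pi$ gives $\Phi_{i-1}=\Phi_i$, and therefore $\Phi_0=\Phi_r$.

We now compare $\Phi_0$ and $\Phi_r$ directly.
For $(0,(v,w))$, begin by probing the tail $v$.
For $(r,(u,w))$, begin by probing the head $u$, which yields $v=\pi^{-1}(u)$.
In both cases continue with one fixed explorer for $(0,(v,w))$.
For each $\pi$ the continuations again match up, but the opening probes have weights $1/N$ and 0.
Thus
\[
0=\Phi_0-\Phi_r=|W|+\sum_{z\in Z}\bigl(\mu_0(z)-\mu_r(z)\bigr)\ \ge\ |W|-\frac{|Z|\,d}{N-d+1}.
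\]
It follows that $d\ge(N+1)/(1+|Z|/|W|)$, which proves the first statement.
For the second, take $|W|=1$ and $Z=\emptyset$, and note that $d\le 2(q_1+\cdots+q_r)+1$.
\end{proof}

Two rounds with $N$ probes per position always suffice, so extra rounds save at most a constant factor in the worst case.
Theorem \ref{thm:worst} also shows that, for a single array, keeping $q_1+\cdots+q_r$ bounded requires $\Omega(N)$ spare cells.

\begin{corollary}
Consider a classical reversible circuit made of arbitrary fixed reversible gates and of $Q$ oracle gates $(u,v)\mapsto(u,v\oplus\pi^{\pm1}(u))$.
Suppose that, for every permutation $\pi$ of $\{0,1\}^n$, it maps $(x,w)$ to $(\pi(x),w)$ for all $x$ and all values $w$ of the remaining wires.
Then $Q\ge2^{n-1}$, whatever the number of wires.
\end{corollary}

\begin{proof}
A fixed gate is a product of two involutions that need no probes.
An oracle gate is an involution, and the two ends of each of its swaps make the same single probe.
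So supports have size at most $Q+1$, and Theorem \ref{thm:worst} with $Z=\emptyset$ gives $Q+1>2^{n-1}$.
\end{proof}

\section{The average case}

The \emph{work} of an $r$-round scheme on $\pi$ is the total number of probes made by its $rN$ procedures.
In this section we average the work over all $\pi$.

\begin{theorem}
The least average work of a two-round scheme is $\Theta(N^2)$.
\end{theorem}

\begin{proof}
For the upper bound, let every procedure read all of $\pi$.

If $\pi=\sigma_2\sigma_1$ then $\sigma_1\pi\sigma_1=\pi^{-1}$, so $x$ and $\sigma_1(x)$ always lie on cycles of equal length.
With probability $\sum_{N/2<L\le N}1/L\ge1/2$ there is a cycle of length $L>N/2$.
Then $\sigma_1$ preserves this cycle, and acts on it as a reflection $i\mapsto k-i \bmod L$, as in \cite[Theorem 2.1]{YEMR}.
For $L/2-O(1)$ of its points $x$, both arcs between $x$ and $y=\sigma_1(x)$ have at least $L/4$ edges.

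Suppose that $P_1[x]$ makes at most $L/4-2$ probes for such an $x$.
Then each arc contains two unrevealed edges.
Take one from each arc and exchange their heads.
The cycle splits into one containing $x$ and one containing $y$, and the choice can be made so that their lengths differ.
But $P_1[x]$ still outputs $y$, a contradiction.
So the work on $\pi$ is $\Omega(N^2)$.
\end{proof}

\subsection{Three rounds}

We spend one round on cutting the cycles into short ones, and two on reflecting those.
The plan is suggested by Ryzhikov's theorem \cite{Ryzhikov} that a measure-preserving automorphism is a product of three involutions.
Here we must also control the cost of finding the swaps.

Let $\ell(x)$ be the exponent of the largest power of 2 dividing $x+1$, and let $J=\lfloor\log_2N\rfloor$.
Define the \emph{height} of $x$ by
\[
h(x)=\max_{i\in\mathbb Z}\bigl(\ell(\pi^i(x))-|i|\bigr).
\]
Then $0\le h(x)\le J$, only the terms with $|i|\le J$ matter, and $|h(\pi(x))-h(x)|\le1$.
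The \emph{valley} $Y(x)$ is the longest arc of the cycle of $x$, possibly the whole cycle, that contains $x$ and no point higher than $x$.
Let $\gamma(x)$ be the first of $\pi(x),\pi^2(x),\ldots$ that lies in $Y(x)$ and has height $h(x)$.
The points of height $h(x)$ in $Y(x)$ all have the same valley, so $\gamma$ is a permutation and they form one of its cycles.

\begin{lemma}
The permutation $\tau=\pi^{-1}\gamma$ is an involution.
\end{lemma}

\begin{proof}
Let $j=h(x)$.
If $h(\pi(x))=j$ then $\gamma(x)=\pi(x)$, and $\tau$ fixes $x$.

If $h(\pi(x))=j-1$ then $\gamma(x)$ is the next point of height $j$ on the cycle.
Its predecessor $y=\tau(x)$ has height $j-1$, and $Y(y)$ is the arc from $\pi(x)$ to $y$.
Hence $\gamma(y)=\pi(x)$ and $\tau(y)=x$.

If $h(\pi(x))=j+1$ then $Y(x)$ is a proper arc that ends at $x$.
Its first point $u$ has height $j$, and $x'=\pi^{-1}(u)$ has height $j+1$.
The preceding case, applied to $x'$, shows that $\tau$ exchanges $x'$ and $x$.
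\end{proof}

Since $\pi=\gamma\tau$, the following is a three-round scheme. Subscripts are taken modulo $p$.

\begin{tabbing}
xxx \= xxx \= \kill
\textsc{Partner}$(\mathit{round},x)$ \\
\> walk both ways from $x$ until $Y(x)$ and its heights are known \\
\> let $(c_0\ c_1\ \cdots\ c_{p-1})$ be the cycle of $\gamma$ through $x=c_i$, with $c_0$ least \\
\> \textbf{if} $\mathit{round}=1$ \textbf{then return} $\pi^{-1}(c_{i+1})$ \\
\> \textbf{if} $\mathit{round}=2$ \textbf{then return} $c_{-i}$ \\
\> \textbf{if} $\mathit{round}=3$ \textbf{then return} $c_{1-i}$
\end{tabbing}

For example, if $\pi=(0\ 1\ \cdots\ 7)$ then the heights are $2,1,1,2,1,1,2,3$, and $\gamma=(0\ 3\ 6)(1\ 2)(4\ 5)$.
The rounds are $(0\ 2)(3\ 5)(6\ 7)$, then $(3\ 6)$, then $(0\ 3)(1\ 2)(4\ 5)$.

\begin{theorem}
This scheme has average work $O(N\log N)$.
\end{theorem}

\begin{proof}
A call at $x$ needs at most $|Y(x)|+2J+2$ probes.
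Fix the cycles of $\pi$ as unlabelled cycles, fix a place $x$ on one of them, and assign the labels $0,\ldots,N-1$ at random.
If $h(x)=j$ then $\ell(\pi^i(x))=j+|i|$ for some $i$, and $Y(x)$ contains no label with $\ell>j$.
For given $i$ and $j$ the first of these events has probability at most $2^{-j-|i|}$.

Condition on the label at $y=\pi^i(x)$, and let $g$ be the number of other labels with $\ell>j$.
Then $g+1\ge\max(1,\lfloor N/2^{j+1}\rfloor)\ge N/2^{j+2}$.
Walk from $x$ in either direction, skipping $y$, until such a label appears or the cycle is exhausted.
The expected number of places passed is at most $N/(g+1)-1\le2^{j+2}-1$.
Both walks, together with $x$ and $y$, therefore cover at most $2^{j+3}$ places in expectation.
Hence
\[
\E|Y(x)|\le\sum_{j=0}^{J}\sum_{i\in\mathbb Z}2^{-j-|i|}\,2^{j+3}=24(J+1).\qedhere
\]
\end{proof}

\subsection{A lower bound for any number of rounds}

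We now need a version of the count of Section 2 that applies to one permutation at a time.
A procedure \emph{enters} an edge at the end named by the first probe that reveals it.

A \emph{two-way program} is a pair $\bP=(P,\bar P)$ of programs on $V$.
Its \emph{forward crossing} from $x$ runs $P[x]$, with output $y$, and then $\bar P[y]$.
Its \emph{backward crossing} from $y$ runs $\bar P[y]$, with output $x$, and then $P[x]$.
A crossing \emph{returns} if its final output is its starting point.
We call $\bP$ \emph{valid} for $\pi$ if all $2N$ crossings return, that is, if $P$ computes a permutation $F$ and $\bar P$ computes $F^{-1}$.

In that case the $N$ pairs $(x,F(x))$ are the \emph{links} of $\bP$.
The two crossings of a link reveal the same edges and make the same number of probes; this number is the \emph{length} of the link.
The \emph{charge} of a link at an edge $e$ of $\pi$ is
\[
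[\text{its forward crossing enters $e$ at the tail}]-[\text{its backward crossing enters $e$ at the tail}],
\]
where a bracket is 1 if its statement is true and 0 otherwise.
Let $\ind_e(\bP)$ be the total charge of the links at $e$.

Two examples matter.
If $P$ computes an involution and $\bP=(P,P)$, then the links $(x,y)$ and $(y,x)$ have equal lengths and opposite charges.
On the other hand, the obvious two-way program for $\pi$ has links of length 2, and $\ind_e=1$ for every $e$.
Exchanging $P$ and $\bar P$ changes the sign of $\ind_e$.

Say that $\bP_1,\ldots,\bP_m$ \emph{close up} on $\pi$ if they are valid and their permutations satisfy $F_m\cdots F_1=\id$.
Their links then fit together into $N$ \emph{loops} of $m$ links each.
The length and charge of a loop are the sums of those of its links.
A \emph{guesser} is a procedure that outputs a tail and a head.
It \emph{predicts} an edge of $\pi$ if it outputs that edge without having revealed it.
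A guesser that makes at most $d<N$ probes predicts an edge of a random permutation with probability at most $1/(N-d)$.

\begin{lemma}
\label{lem:loop}
For any two-way programs $\bP_1,\ldots,\bP_m$ and any integer $D\ge1$, there is a list of $mND^2$ guessers, each making at most $2D$ probes, with the following property.
If the programs close up on $\pi$, and $e$ is an edge of $\pi$, then the total charge at $e$ of the loops of length at most $D$ is bounded in absolute value by the number of guessers that predict $e$.
\end{lemma}

\begin{proof}
A \emph{junction} is a pair $(i,x)$, with $i$ taken modulo $m$.
We think of it as the place where a link of $\bP_i$ ends at $x$ and a link of $\bP_{i+1}$ begins.
From a junction, let $R$ be the procedure that goes round the loop by $m$ forward crossings, and let $R'$ go round the other way by $m$ backward crossings.
For each junction and all $1\le u,v\le D$ we make a guesser.
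It runs $R$ until just before its $u$th probe, and $R'$ until just before its $v$th probe.
If one of the two pending probes names a tail and the other a head, it outputs them.
Otherwise its output is arbitrary.
If the loop has length at most $D$, and $R$ and $R'$ enter $e$ at opposite ends, then one of these guessers predicts $e$.

Consider such a loop, and let $\lambda_1,\ldots,\lambda_p$ be those of its links that reveal $e$, in cyclic order.
Let $\alpha_j$ and $\beta_j$ be the two brackets in the charge of $\lambda_j$.
The charge of the loop is
\[
\sum_j(\alpha_j-\beta_j)=\sum_j(\alpha_{j+1}-\beta_j),
\]
with subscripts modulo $p$.
From the junction at which $\lambda_j$ ends, $R$ first meets $e$ in the forward crossing of $\lambda_{j+1}$, and $R'$ first meets it in the backward crossing of $\lambda_j$.
So whenever $\alpha_{j+1}\ne\beta_j$, a guesser of that junction predicts $e$.
Different terms, and different loops, use different junctions.
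\end{proof}

\begin{theorem}
\label{thm:average}
Every $r$-round scheme has average work $\Omega(N\log N/\log(r+1))$, where the implied constant is absolute.
\end{theorem}

\begin{proof}
Put $m=r+1$.
Let $\bP_i=(P_i,P_i)$ for $i\le r$, and let $\bP_m$ be the obvious two-way program for $\pi^{-1}$.
These close up on every $\pi$.
If the work is $\omega$, then the total length of all links is $2\omega+2N$.

Fix an integer $t\ge2$ with $4m^3t^2\le N$.
Call a link \emph{short} if its length is at most $t$, and \emph{long} otherwise.
The charges of the short links of each round cancel, and all links of $\bP_m$ are short.
So the charges of the short links, summed over all edges, total $-N$.
We bound this total in a second way.

The loops with no long link have length at most $D=mt$.
By Lemma \ref{lem:loop}, their contribution has expected absolute value at most
\[
\frac{m^3t^2N}{N-2mt}\le2m^3t^2\le\frac N2 .
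\]
For the other loops, let $\Lambda(t)$ be the sum of $\min(L,t)$ over all links whose length $L$ exceeds $t/m$.
The charges of one link, summed over all edges, are at most its length in absolute value.
In a loop with a long link, the short links of length greater than $t/m$ are counted in full in $\Lambda(t)$.
Its remaining short links have total length at most $t$, which is the amount that the long link adds to $\Lambda(t)$.
So the short links of these loops contribute at most $\Lambda(t)$, and we conclude that $\E\Lambda(t)\ge N/2$.

Apply this with $t=m,m^2,\ldots,m^K$, where $K=\frac12\log_mN-O(1)$ is as large as the condition on $t$ allows.
A link of length $L$ adds $L$ to at most one of the sums $\Lambda(m^k)$, and otherwise adds only powers of $m$ smaller than $L$, each once.
In all it adds at most $3L$.
Hence $3(2\,\E\omega+2N)\ge KN/2$.

Finally, $\omega\ge N-1$ on every $\pi$, since the heads of two unrevealed edges could be exchanged without changing any round.
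The two inequalities together give the theorem.
\end{proof}

If visiting a position in a round also costs one step, then the average time of any scheme is $\Omega(rN+N\log N/\log(r+1))$, which is $\Omega(N\log N/\log\log N)$.
Thus no general scheme matches the linear time that digit reversal attains for the shuffle in \cite{YEMR}.

\section{An index for programs that depend on the permutation}

So far one scheme has had to serve every $\pi$.
We now fix a large family of programs, such as all small circuits, and allow programs to be chosen from it once $\pi$ is known.
We will show that, for almost every $\pi$, the integer $\ind_e(\bP)$ is the same for most edges $e$, and that this common value is additive.

Our model is the index map on the full group of a dynamical system, due to Giordano, Putnam and Skau \cite{GPS} and studied in the measurable setting by Le Ma\^{\i}tre \cite{LeMaitre}.
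That index is the mean distance by which points are moved along their own orbits, and it too vanishes on involutions.
Our programs can send a point to any function of the labels that they have seen, so there is no such distance, and the charge takes its place.

We need two facts about random permutations.
The first is in the spirit of the lower bounds for inverting a permutation with advice \cite{Yao,GT}.
The second adapts the random-order argument of Paturi, Pudl\'ak and Zane \cite{PPZ}.
In both, $0<\varepsilon<1$ and $1\le d<N$.

\begin{lemma}
\label{lem:predict}
Fix a list of at most $\varepsilon N^2/16$ guessers, each making at most $d$ probes.
The probability that they predict at least $\varepsilon N$ distinct edges of a random permutation is at most $2^{-k}$, where $k=\lfloor\varepsilon N/(20d)\rfloor$.
\end{lemma}

\begin{proof}
Call an ordered $k$-tuple of guessers \emph{good} if its members predict $k$ distinct edges, none of which is revealed by any member.
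Conditioning on the answers to all their probes shows that a given tuple is good with probability at most $(N-kd-k)^{-k}\le(2/N)^k$.
So the expected number of good tuples is at most $(\varepsilon N/8)^k$.

Suppose that at least $\varepsilon N$ edges are predicted, and choose one guesser for each.
Form a graph on these guessers, joining two when one reveals the edge that the other predicts.
Its average degree is at most $2d$, so at least $\varepsilon N/2$ vertices have degree at most $4d$.
Choose $k$ distinct, pairwise non-adjacent vertices of this kind, one after another.
At each step there are at least $\varepsilon N/2-k(4d+1)\ge\varepsilon N/4$ choices.
Thus there are at least $(\varepsilon N/4)^k$ good tuples, and Markov's inequality completes the proof.
\end{proof}

Let $\mathcal H$ be a family of matchings between tails and heads.
We say that $\pi$ \emph{avoids} $\mathcal H$ if it contains no member of $\mathcal H$, and that $\pi$ \emph{refutes} the pair $(a,b)$ if $H\setminus\pi=\{(a,b)\}$ for some $H\in\mathcal H$.

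\begin{lemma}
\label{lem:refute}
Suppose that each member of $\mathcal H$ has at most $d$ pairs.
The probability that a random permutation avoids $\mathcal H$ and refutes at least $\varepsilon N^2$ pairs is at most $\exp(-\varepsilon N/(2d))$.
\end{lemma}

\begin{proof}
Consider the following process.
Order the tails at random.
Give each in turn a head, chosen uniformly from the unused heads that would not complete a member of $\mathcal H$, and give up if there is none.

Fix a permutation $\pi$ as in the statement.
For a given order, let $u_a$ be the number of tails from $a$ onwards.
Let $f_a$ be the number of unused heads excluded at $a$ when all earlier choices agree with $\pi$.
With this order the process produces $\pi$ with probability
\[
\prod_a\frac1{u_a-f_a}\ \ge\ \frac1{N!}\exp\Bigl(\sum_a\frac{f_a}{u_a}\Bigr).
\]

Let $(a,b)$ be refuted by way of $H$, and let $p=|H|$.
The tail $a'=\pi^{-1}(b)$ is not covered by $H$, because $a'\neq a$ and $H$ has only one pair with head $b$.
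Let $A$ be the event that the other $p-1$ tails of $H$ precede $a$ and that $a'$ follows $a$.
When $A$ occurs, $b$ is counted in $f_a$.
We have $\Pr(A)=1/(p(p+1))$.
Given $A$, the number $u_a$ is the second smallest element of a random $(p+1)$-subset of $\{1,\ldots,N\}$, and so has mean $2(N+1)/(p+2)$.
By Jensen's inequality, and since $N\ge p+1$, the pair $(a,b)$ contributes at least
\[
\frac{p+2}{2p(p+1)(N+1)}\ \ge\ \frac1{2dN}
\]
to the expectation of $\sum_af_a/u_a$.
By Jensen's inequality again, the process produces $\pi$ with probability at least $\exp(\varepsilon N/(2d))/N!$.
These probabilities, over all such $\pi$, sum to at most 1.
\end{proof}

Let $\mathcal F$ be a family of programs on $V$ that includes the obvious programs for $\id$, $\pi$ and $\pi^{-1}$.
Write $G_\pi$ for the set of permutations $F$ such that both $F$ and $F^{-1}$ are computed, on $\pi$, by members of $\mathcal F$.
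A program need not compute a permutation for any other value of $\pi$.

\begin{theorem}
\label{thm:index}
There is an absolute constant $c>0$ for which the following holds.
Suppose that $\mathcal F$ has at most $2^S$ members, that each of their procedures makes at most $t$ probes, and that
\[
S\ge\log_2N,\qquad t(S+t)\le cN.
\]
Then, for all but a fraction $2^{-S}$ of the permutations $\pi$, there is a map $\ind:G_\pi\to\mathbb Z$ such that $\ind(\pi)=1$ and
\[
\ind(FF')=\ind(F)+\ind(F')\qquad\text{whenever }F,F',FF'\in G_\pi .
\]
In particular, every involution in $G_\pi$ has index 0.
\end{theorem}

\begin{proof}
Put $\varepsilon=1/32$.
All two-way programs in this proof are pairs of members of $\mathcal F$, so a crossing makes at most $2t$ probes.
We impose three conditions on $\pi$.

\begin{enumerate}
\item[(i)]
For each triple of two-way programs, the $108Nt^2$ guessers of Lemma \ref{lem:loop}, with $D=6t$, predict fewer than $\varepsilon N$ distinct edges.

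\item[(ii)]
For each two-way program and each $k\in\mathbb Z_N$, the following list of at most $4Nt^2$ guessers predicts fewer than $\varepsilon N$ distinct edges.
There is one guesser for each of the $2N$ crossings and all $1\le u<v\le2t$.
It simulates the crossing, but does not make the $u$th probe.
Instead it pretends that the answer is the pair of the form $(a,a+k \bmod N)$ that has the probed end.
It answers later probes of either end of this pair in the same way, and makes all other probes honestly.
It stops just before the $v$th probe.
If that probe names a head $b$ it outputs $(a,b)$, and if it names a tail $a'$ it outputs $(a',a+k \bmod N)$.
If the simulation ends early or its answers conflict, the output is arbitrary.

\item[(iii)]
For each two-way program $\bP$, let $\mathcal H_{\bP}$ consist of the sets of edges revealed, on any permutation, by a crossing that fails to return.
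If $\bP$ is valid for $\pi$, then $\pi$ refutes fewer than $\varepsilon N^2$ pairs with respect to $\mathcal H_{\bP}$.
\end{enumerate}

For small $c$, Lemma \ref{lem:predict} with $d=12t$ applies to each list in (i) and (ii).
If $\bP$ is valid for $\pi$ then $\pi$ avoids $\mathcal H_{\bP}$, so Lemma \ref{lem:refute} with $d=2t$ applies to (iii).
There are at most $2^{6S}+N2^{2S}+2^{2S}\le3\cdot2^{6S}$ requirements, and each fails with probability at most $2^{1-N/(7680t)}$.
Since $N/t\ge S/c$, for small $c$ they all hold with probability at least $1-2^{-S}$.
Fix a $\pi$ for which they do.

Let $\bP$ be valid for $\pi$.
We claim that $\ind_e(\bP)$ takes one value on at least $7N/8$ edges.
Consider an ordered pair of distinct edges $e=(a,b)$ and $e'=(a',b')$.
Let $\pi'$ be obtained from $\pi$ by replacing them with $f=(a,b')$ and $f'=(a',b)$.
Call $(e,e')$ \emph{bad} if one of the following happens.
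\begin{enumerate}
\item[(a)] On $\pi$, some crossing reveals both $e$ and $e'$.
\item[(b)] On $\pi'$, some crossing reveals both $f$ and $f'$, and reveals $f$ first.
\item[(c)] On $\pi'$, some crossing reveals $f$ but not $f'$, and fails to return.
\end{enumerate}

There are $N$ links, so (a) holds for at most $4t^2N\le\varepsilon N^2$ pairs.
In case (b), let the $u$th and $v$th probes be those that first reveal $f$ and $f'$, and put $k=b'-a \bmod N$.
The corresponding guesser of (ii), run on $\pi$, reproduces this crossing up to its $v$th probe.
Its honest probes avoid the four ends of $e$ and $e'$, so it predicts one of those two edges.
For fixed $k$ each of $e$ and $e'$ determines the other.
Hence (b) holds for at most $2\varepsilon N$ pairs for each $k$, and for at most $2\varepsilon N^2$ in all.
In case (c), $\pi$ refutes $f$, and $f$ determines $(e,e')$; this accounts for at most $\varepsilon N^2$ pairs.
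Altogether at most $N^2/8$ pairs are bad.

Suppose that $(e,e')$ is not bad.
Let $U$ be the set of points whose forward crossing on $\pi'$ reveals $f$ without having already revealed $f'$.
Define $\bar U$ in the same way for backward crossings.
Let $x\in U$, and let $y$ be the output of $P[x]$ on $\pi'$.
Since (b) and (c) fail, the crossing from $x$ never reveals $f'$, and it returns.
The backward crossing from $y$ therefore consists of the same two computations in the other order, and so $y\in\bar U$.
The same reasoning applies from $\bar U$ to $U$, and the two maps are mutually inverse.
Hence $|U|=|\bar U|$.

A crossing behaves identically on $\pi$ and on $\pi'$ until it first probes an end of $e$ or $e'$.
It is counted in $U$ or $\bar U$ exactly when that probe exists and names the tail $a$ or the head $b'$.
Since (a) fails, this means that on $\pi$ it enters $e$ at the tail or enters $e'$ at the head, and it cannot do both.
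Replacing ``tail'' by ``head'' in the definition of the charge changes its sign, because the two crossings of a link reveal the same edges.
Therefore
\[
0=|U|-|\bar U|=\ind_e(\bP)-\ind_{e'}(\bP).
\]
Some edge $e$ is the first member of at most $N/8$ bad pairs, and the claim follows.
Denote the common value by $I(\bP)$.

Now let $\bP_1,\bP_2,\bP_3$ close up on $\pi$.
All their loops have length at most $6t$.
By Lemma \ref{lem:loop} and (i), the sum $\sum_i\ind_e(\bP_i)$ vanishes for all but $N/32$ edges.
Since $3/8+1/32<1$, at some edge it vanishes while each of its terms equals $I(\bP_i)$.
Thus
\begin{equation}
\label{eq:triple}
I(\bP_1)+I(\bP_2)+I(\bP_3)=0.
\end{equation}
Exchanging the two halves of a two-way program changes the sign of $I$, and the obvious two-way program for the identity has $I=0$.
Taking the latter as $\bP_3$ in \eqref{eq:triple}, we see that $I(\bP)$ depends only on the permutation $F$ that $\bP$ computes.
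Call it $\ind(F)$.
Equation \eqref{eq:triple}, applied to $F'$, $F$ and $(FF')^{-1}$, gives additivity, and the obvious two-way program for $\pi$ gives $\ind(\pi)=1$.
For an involution $\sigma$ we have $2\ind(\sigma)=\ind(\id)=0$.
\end{proof}

Let $N=2^n$.
By an \emph{oracle circuit} we mean a classical circuit made of Boolean gates of fan-in at most two and of gates for $\pi$ and $\pi^{-1}$.
Its size is its number of wires.
A \emph{chain} for $\pi$ is a sequence of permutations $\id=\Gamma_0,\Gamma_1,\ldots,\Gamma_L=\pi$ of $\{0,1\}^n$, of any length, in which every quotient $\Gamma_{i-1}^{-1}\Gamma_i$ is an involution.
Its \emph{width} is the least $s$ such that every $\Gamma_i$ and every $\Gamma_i^{-1}$ has an oracle circuit of size at most $s$.
Since $\pi$ and $\pi^{-1}$ have oracle circuits of size $O(n)$, the question of Shmueli and Zhandry asks, in this setting, for a chain of width $n^{O(1)}$ whose quotients are transpositions.
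The upper bound below uses the familiar device of storing shortcuts along the cycles \cite{Hellman,MRRR}.

\begin{corollary}
\label{cor:chain}
There is a constant $c'>0$ such that, for large $n$ and for all but a fraction $2^{-2^{n/2}}$ of the permutations $\pi$ of $\{0,1\}^n$, every chain for $\pi$ has width greater than $c'2^{n/2}$.
Conversely, every $\pi$ has a chain of width $2^{n/2}n^{O(1)}$ whose quotients are transpositions.
\end{corollary}

\begin{proof}
Let $s=c'2^{n/2}$, and let $\mathcal F$ consist of the oracle circuits of size at most $2s$ with $n$ inputs and $n$ outputs.
We may take $t=O(s/n)$ and $S=\Theta(sn)$.
Then $t(S+t)=O(s^2)$, so Theorem \ref{thm:index} applies when $c'$ is small; also $S\ge2^{n/2}$ when $n$ is large.
In a chain of width at most $s$, every $\Gamma_i$ and every quotient lies in $G_\pi$.
The quotients have index 0, so all the $\Gamma_i$ have the same index.
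This contradicts $\ind(\id)=0$ and $\ind(\pi)=1$.

For the converse, write each cycle as $(c_0\ \cdots\ c_{p-1})$ with $c_0$ least.
Then $\pi=\sigma_2\sigma_1$, where $\sigma_1(c_i)=c_{-i}$ and $\sigma_2(c_i)=c_{1-i}$.
Let $q=\lceil\sqrt N\,\rceil$.
For each cycle with $p>q$, and each multiple $i$ of $q$ with $0\le i<p$, store $(c_i,c_0,i,p)$ in a table.
There are at most $2N/q$ entries.
From any $x$, a backward walk of $q$ steps either closes its cycle or meets a stored point, and so determines $c_0$, $p$ and the subscript of $x$.
The points of the walk can be compared with the table all at once by a sorting network.
One more look-up and a walk of at most $q$ steps then find the point with any desired subscript.
Thus $\sigma_1$ and $\sigma_2$ have oracle circuits of size $2^{n/2}n^{O(1)}$.

For an involution $\sigma$, let $\sigma^{(u)}$ be the involution that performs only those swaps of $\sigma$ whose smaller element is less than $u$.
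The required chain consists of $\sigma_2^{(u)}$ for $u=0,\ldots,N$, followed by $\sigma_2\sigma_1^{(u)}$ for $u=0,\ldots,N$, with consecutive repetitions removed.
\end{proof}

In particular, for almost every $\pi$, any factorization of $\pi$ into involutions needs oracle circuits of total size $\Omega(\sqrt N)$, and two involutions achieve this up to a factor polynomial in $\log N$.

\section{Final Remarks}

Our lower bounds concern black-box permutations, and say nothing about any particular one, such as the shuffle.
Removing the oracle from Corollary \ref{cor:chain} would require a major advance.
The reflections $\sigma_1$ and $\sigma_2$ can be computed in polynomial space from a circuit for $\pi$, so a negative answer to the unrelativised question of \cite{SZ} would imply $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.

We end with three questions.
Is the dependence on $r$ in Theorem \ref{thm:average} correct?
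What is the least work of a three-round scheme on its worst permutation?
Finally, all our arguments use the order in which probes are made.
Is there an index for programs that probe $\pi$ in quantum superposition?

\end{document}
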